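# Equidistribution and Worst-Case Rates for Ordinal Embedding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordinal embedding reconstructs a set of points from comparisons between their distances. When the points are only assumed to be $\varepsilon$-dense in a domain of $\mathbb R^d$, the best known error bounds are $O(\varepsilon)$ for quadruplet comparisons and $O(\sqrt\varepsilon)$ for triplets. The correct exponent is known only on the line, where it is 1. In this paper, we determine it for the mean error in the plane: from quadruplets, the worst case is $\varepsilon^{2+o(1)}$. In every dimension $d\ge2$, we show that triplets alone give mean error at most $\varepsilon^{2-2/(d^2+1)-o(1)}$ and maximum error $O(\varepsilon^{2-1/d})$, and that no method can improve on $\varepsilon^2$. The proofs reduce recovery to the equidistribution of distances between separated sets. As applications, we bound the error of a Mahalanobis metric fitted to triplets, and we show that $\varepsilon^{2/3+o(1)}$ is the critical radius for planar embedding from local comparisons.

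## 1 Introduction

Ordinal embedding, or non-metric multidimensional scaling, places objects in Euclidean space using only the order of their dissimilarities. It goes back to Shepard [1] and Kruskal [2], and is a standard way of learning a representation from similarity judgments [3, 4]. The data are either quadruplets ("$x$ and $y$ are closer than $x'$ and $y'$") or triplets ("$y$ is closer to $x$ than to $z$"). They can determine the points at best up to a similarity transformation. The basic question is how accurately they do so.

Kleindessner and von Luxburg [5] proved that quadruplets determine the points in the limit where these become dense in a domain. Arias-Castro [6] extended this to triplets and gave the first rates. For an arbitrary $\varepsilon$-dense set, he bounded the error by $O(\varepsilon)$ for quadruplets and announced $O(\sqrt\varepsilon)$ for triplets, leaving optimality open. Ellenberg and Jain [7] showed that the optimal exponent for triplets on the line is 1. They studied higher dimensions by simulation, and to our knowledge the worst-case exponent has not been determined in any dimension $d\geq2$. Other guarantees concern different settings, such as noisy answers with a known link function [4], neighborhood graphs [8] or points on a sphere [9].

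In this paper, we show that the linear rate is special to the line. For planar embedding from quadruplets, we prove that the worst-case mean error has exponent exactly 2. For triplets in any dimension $d\ge2$, the exponent lies between $2-2/(d^2+1)$ and 2 for the mean error, and between $2-1/d$ and 2 for the maximum error. We do not close these last two gaps. No randomness is assumed of the points, and the upper bounds hold for every embedding that fits the comparisons. Our approach is to label each point by its displacement and group the labeled points into cells, so that the distortion of a pair depends almost only on its two cells. If distances between cells are equidistributed at a fine scale, any difference in distortion reverses a comparison. We obtain the equidistribution from estimates developed around Falconer's distance problem.

Section 2 fixes the notation and recalls consistency. Section 3 defines equidistribution and proves the upper bounds, and Section 4 proves the lower bound. Section 5 treats Mahalanobis metrics and local comparisons. Section 6 compares the results with earlier work, and Section 7 concludes.

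## 2 Preliminaries

### 2.1 Notations

Let $d\ge2$. As in the treatment of triplets in [6], the domain $U\subset\mathbb R^d$ is bounded, connected, and a union of open balls of a common radius, which we take to be 1. Up to scale, this includes all bounded domains with $C^2$ boundary. The finite set $P\subset U$ is *$\varepsilon$-dense*: every point of $U$ is within $\varepsilon$ of $P$. A set is *$\varepsilon$-separated* if its points are at least $\varepsilon$ apart.

**Definition 1.** A nonconstant map $f:P\to\mathbb R^d$ is a *quadruplet embedding* if, for all $x,y,x',y'\in P$,
$$|x-y|<|x'-y'|\ \Longrightarrow\ |f(x)-f(y)|\le|f(x')-f(y')|.$$
It is a *triplet embedding* if this holds whenever $y=y'$.

Every quadruplet embedding is a triplet embedding. For $u:P\to\mathbb R^d$, put
$$\|u\|_\infty=\max_{x\in P}|u(x)|,\qquad \|u\|_1=\max_Q\ \varepsilon^d\sum_{x\in Q}|u(x)|,$$
where $Q$ ranges over the $\varepsilon$-separated subsets of $P$. If $P$ is $c\varepsilon$-separated, then $\|u\|_1$ is comparable to the average of $|u|$ over $P$. In general it weights each region by its volume. The *mean error* and *maximum error* are
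$$\operatorname{err}_p(f)=\inf_S\|S\circ f-\mathrm{id}\|_p,\qquad p=1,\infty,$$
where $S$ ranges over similarities.

Constants $c,C>0$, and those implicit in $\lesssim$ and $O(\cdot)$, may depend on $U$ and on a small parameter $\eta>0$. They never depend on $\varepsilon$, $P$ or $f$. Both errors are $O(1)$, so we always assume $\varepsilon$ small. We write $\hat g(\xi)=\int g(x)e^{-ix\cdot\xi}dx$, and $d\omega$ for surface measure on the unit sphere.

### 2.2 Consistency and Reduction to a Ball

We start from the following uniform version of the consistency theorem of [6]. It is derived in Appendix A.

**Lemma 1.** As $\varepsilon\to0$, $\operatorname{err}_\infty(f)\to0$ uniformly over $\varepsilon$-dense sets $P$ and their triplet embeddings $f$.

Let $B\subset U$ be a unit ball, translated to have center 0. Let $N$ be a maximal $\varepsilon$-separated subset of $P\cap B$. It is $4\varepsilon$-dense in $B$. We denote by $\mu$ the measure giving mass $\varepsilon^d$ to each point of $N$.

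Suppose that $Sf-\mathrm{id}$ and $S'f-\mathrm{id}$ both have $L^1(\mu)$ norm at most $m$ on a sub-ball of fixed radius, with $m$ small. Then
$$S'S^{-1}=\mathrm{id}+O(m)\quad\text{on bounded sets}.\tag{1}$$
Indeed, $T=S'S^{-1}$ satisfies $|Tx-x|\le\|DT\|\,|Sf(x)-x|+|S'f(x)-x|$. Equivalence of norms on affine maps gives $\|T-\mathrm{id}\|\lesssim(1+\|T-\mathrm{id}\|)m$.

Choose finitely many unit balls in $U$ whose intersection graph is connected, and such that every unit ball in $U$ has its center within $1/4$ of one of their centers. By (1), similarities fitted on overlapping balls agree up to the order of their errors. It therefore suffices to bound the mean error on $P\cap\frac54B$ and the maximum error on $P\cap B$, uniformly in $B$.

## 3 Equidistribution and Recovery for Ordinal Embedding

We first define a smoothed histogram of distances. Fix a smooth radial probability density $\psi$, supported in the unit ball and positive in its interior, and let $\psi_\delta=\delta^{-d}\psi(\cdot/\delta)$. A *weight* $F$ is a measure giving mass $\varepsilon^dF(x)$, with $0\le F(x)\le1$, to each point of an $\varepsilon$-separated subset of $2B$. A separated set is identified with the weight equal to 1 on it. Write $F_\delta=F*\psi_\delta$, and for a function $g$ let
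$$p_g(y,t)=t^{d-1}\int g(y+t\omega)\,d\omega,\qquad t>0.$$
The *distance profile* of two weights is
$$D_\delta[F,H](y,t)=H(y)\,p_{F_\delta}(y,t)\quad\text{for triplets},$$
$$D_\delta[F,H](t)=\int H_\delta(y)\,p_{F_\delta}(y,t)\,dy\quad\text{for quadruplets}.$$
Profiles are integrated against $dt$ and, for triplets, against mass $\varepsilon^d$ at each anchor $y$.

In both cases, $D_\delta$ is a sum of nonnegative terms, one for each pair $(x,y)$. This term has integral $\varepsilon^{2d}F(x)H(y)$ and is supported where $|t-|x-y||\le2\delta$. Also, $D_\rho\lesssim1$ for $\varepsilon\le\rho\le1$.

**Definition 2.** Let $1<\alpha\le2$. Triplets (or quadruplets) are *$\alpha$-equidistributed* in dimension $d$ if, for every small $\eta>0$ and all weights $F,H$,
$$\|D_\delta[F,H]-D_\rho[F,H]\|_{L^2}^2\lesssim\rho^{1-\eta}+\frac{\delta_0}{\delta}\qquad\text{whenever }\ \delta_0:=\varepsilon^{\alpha-\eta}\le\delta\le\rho\le1.\tag{2}$$

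### 3.1 Mean error under equidistribution

The first lemma says that few points can move much more than the average.

**Lemma 2.** Assume (2), and let $f=\mathrm{id}+u$ be an embedding of the corresponding type. Suppose that $\|u\|_\infty$ is at most a small constant and that $\int|u|\,d\mu\le m$, where $m\ge\delta_0$. There is a constant $R$ such that, for every $\varepsilon$-separated $Q\subset P\cap\frac54B$ and every $\tau\ge Rm$,
$$\varepsilon^d\,\#\{x\in Q:|u(x)|>\tau\}\lesssim\delta_0/\tau .$$
This set is empty if also $\tau\ge R\varepsilon$.

**Proof.** Call the set $F$. Let $G=\{z\in N:|u(z)|\le R_1m\}$ for a large constant $R_1$, so that $\mu(N\setminus G)\le1/R_1$. Put $\rho=10\varepsilon$. Then $N_\rho\gtrsim1$ on $B$, so $D_\rho[N,N]\gtrsim1$ for $t\in[1/8,7/8]$.

We claim that each $x\in F$ has a set $Y_x\subset G$ of anchors, with $\mu(Y_x)\ge c$, such that every $y\in Y_x$ satisfies:

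- (a) $1/4\le|x-y|\le3/4$ and $|(x-y)\cdot u(x)|\ge c|u(x)|$;
- (b) $D_\rho[G,G]\ge c$ whenever $|t-|x-y||\le7\rho$ (at the anchor $y$, for triplets).

Condition (a) holds on a ball of fixed radius inside $B$. For quadruplets, replacing $N$ by $G$ lowers $D_\rho$ by $O(1/R_1)$, which gives (b). For triplets, the decrease at $y\in G$ is at most
$$C\rho^{-1}\mu\{z\notin G:\ ||y-z|-|y-x||\le8\rho\}.$$
For fixed $z$, this condition confines $y$ to a slab of width $O(\rho/|z-x|)$. The integral of the decrease over $y$ is thus at most
$$C\int_{N\setminus G}\frac{d\mu(z)}{\rho+|z-x|}\lesssim R_1^{-1/2},$$
as one sees by splitting at $|z-x|=R_1^{-1/2}$. Markov's inequality proves the claim for large $R_1$.

Let $\delta=\min(c_1\tau,\rho)$. By (a), $f$ changes the length of $(x,y)$ by at least $c\tau-R_1m$. It changes the length of a pair in $G$ by at most $2R_1m$. Choose $c_1$ small and then $R$ large, so that $c\tau-3R_1m>9\delta$ and $\delta\ge\delta_0$.

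If $(x,y)$ is stretched, no pair in $G$ (with anchor $y$, for triplets) has length in $(|x-y|,|x-y|+9\delta]$, since that comparison would be reversed. If $(x,y)$ is shrunk, the same holds on the other side of $|x-y|$. Let $\Gamma$ be the set of arguments at which, after shifting $t$ by $5\delta$ or by $-5\delta$, we have both $D_\delta[G,G]=0$ and $D_\rho[G,G]\ge c$. For every $y\in Y_x$, the term of $(x,y)$ in $D_\delta[F,G]$ is then supported in $\Gamma$.

If $\delta=\rho$, then $\Gamma$ is empty, and so is $F$. Otherwise put $\kappa=\delta_0/\delta$. Since $\alpha\le2$, we have $\rho^{1-\eta}\lesssim\kappa$, and (2) gives $|\Gamma|\lesssim\kappa$. Applying (2) again,
$$\varepsilon^d\#F\lesssim\int_\Gamma D_\delta[F,G]\lesssim|\Gamma|+|\Gamma|^{1/2}\kappa^{1/2}\lesssim\kappa\lesssim\delta_0/\tau.\qquad\square$$

The second lemma solves the linearized problem in the continuum. Its proof is in Appendix B.

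**Lemma 3.** Let $\pi$ be a compactly supported finite measure on $\overline B\times\mathbb R^d$ whose first marginal is equivalent to Lebesgue measure on $B$. Suppose that, for $\pi$-almost every $(y,b)$, the function $(x,a)\mapsto(x-y)\cdot(a-b)$ agrees $\pi$-almost everywhere with a function of $|x-y|$. Then $a=v(x)$ $\pi$-almost everywhere, where $v(x)=(\gamma I+\Omega)x+b_0$ with $\gamma\in\mathbb R$ and $\Omega$ antisymmetric.

We can now pass from equidistribution to recovery. The proof covers a labeled space by cells on whose products a pairwise loss is nearly constant. This device is used in the robustness analysis of Xu and Mannor [10], in the pairwise form due to Bellet and Habrard [11].

**Theorem 1.** If triplets (or quadruplets) are $\alpha$-equidistributed, then every embedding of that type satisfies $\operatorname{err}_1(f)\lesssim\varepsilon^{\alpha-\eta}$ for every $\eta>0$.

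**Proof.** We show that
$$\inf_S\int|Sf-\mathrm{id}|\,d\mu\lesssim\delta_0\log(1/\varepsilon).\tag{3}$$
By Lemma 1 and (1), a similarity that makes this integral $o(1)$ also has maximum error $o(1)$. Given (3), integrating the bound of Lemma 2 over $\tau$ gives mean error $O(\delta_0\log(1/\varepsilon))$ on $P\cap\frac54B$. The theorem follows because $\eta$ is arbitrary.

Suppose that (3) fails along a sequence with $\varepsilon\to0$. Compose $f$ with a similarity so that $f=\mathrm{id}+u$ and $m=\int|u|\,d\mu$ is at most twice the infimum. Then $\|u\|_\infty\to0$ and $\delta_0\log(1/\varepsilon)=o(m)$. Lemma 2 yields
$$\int_{|u|>Rm}|u|\,d\mu=o(m).\tag{4}$$
Give mass $\varepsilon^d$ to each *labeled point* $(x,u(x)/m)$ with $x\in N$ and $|u(x)|\le Rm$. Along a subsequence, these measures converge weakly to a measure $\pi$. By (4), its first marginal has a density bounded above and below on $B$.

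For $\xi=(x,a)$ and $\zeta=(y,b)$, let $\ell(\xi,\zeta)=(x-y)\cdot(a-b)$. Labeled points satisfy
$$|f(x)-f(y)|^2=|x-y|^2+2m\,\ell(\xi,\zeta)+O(m^2).\tag{5}$$
A *cell* is an open ball of $\mathbb R^{2d}$ with rational center and radius. Take cells such that
$$\inf_{C_1\times C_2}\ell>\sup_{C_1'\times C_2'}\ell,\tag{6}$$
with $C_2=C_2'$ for triplets. For each cell, fix a continuous function with values in $[0,1]$ that is positive exactly on that cell. Evaluating these functions at the labeled points gives weights $F,H,F',H'$.

Put $\delta=\sqrt{\delta_0m}$, so that $\delta=o(m)$ and $\delta_0=o(\delta)$. By (5) and (6), a pair from $C_1'\times C_2'$ eventually cannot be longer than a comparable pair from $C_1\times C_2$ by an amount in $(0,9\delta]$. Hence
$$\int D_\delta[F,H](t)\;D_\delta[F',H'](t+5\delta)=0,$$
where the anchor variable is implicit for triplets.

Fix $\rho>0$. By (2), replacing both profiles by $D_\rho$ changes this integral by $O(\rho^{1/4})+o(1)$. The weights converge weakly to bounded densities $\bar F,\bar H,\bar F',\bar H'$, so their convolutions with $\psi_\rho$ converge uniformly. Let $\varepsilon\to0$ and then $\rho\to0$, using that $\bar F_\rho\to\bar F$ boundedly and in $L^1$, and likewise for the other weights. For triplets, with $\chi$ the function attached to $C_2$, we get
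$$\iint\chi(\zeta)^2\,p_{\bar F}(y,t)\,p_{\bar F'}(y,t)\,dt\,d\pi(\zeta)=0.\tag{7}$$
For quadruplets, we get that the functions $\int\bar H(y)p_{\bar F}(y,t)dy$ and $\int\bar H'(y)p_{\bar F'}(y,t)dy$ have product zero for almost every $t$.

Consider triplets. Given $\zeta$ and $t$, draw $\xi,\xi'$ independently from $\pi$ conditioned on $|x-y|=t$. Countably many products of cells satisfying (6) cover the event $\ell(\xi,\zeta)>\ell(\xi',\zeta)$. By (7), this event has probability zero for almost every $(\zeta,t)$. The two values are independent and identically distributed, so they are constant. Thus $\ell(\xi,\zeta)$ is a function of $\zeta$ and $|x-y|$. For quadruplets, the same argument with two independent pairs shows that $\ell$ is a function of $|x-y|$ alone.

Lemma 3 applies in both cases, and with (4) it gives $\int|u-mv|\,d\mu=o(m)$. There is a similarity equal to $\mathrm{id}-mv+O(m^2)$ on bounded sets. Composing $f$ with it reduces the integral in (3) to $o(m)$, which contradicts the choice of $m$. $\square$

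### 3.2 Equidistribution of distances

We use two published results. The first is a weighted estimate of Carbery, Iliopoulou and Wang, stated here for the sphere.

**Proposition 1 ([12]).** Let $Eh(x)=\int h(\omega)e^{ix\cdot\omega}d\omega$. For all $\eta>0$, $R\ge1$ and $w\ge0$,
$$\int_{|x|\le R}|Eh|^2w\lesssim R^\eta\sup_T\Big(\int_Tw^{(d+1)/2}\Big)^{2/(d+1)}\|h\|_{L^2}^2,$$
where $T$ ranges over tubes of length $R$ and width $R^{1/2}$.

The second is an incidence bound of Guth, Solomon and Wang.

**Proposition 2 ([13], Theorem 1.3).** Let $1\le W\le1/\delta$. Let $\mathbb T$ be a family of $\asymp W^4$ tubes of radius $\delta$ and length $\asymp1$ in a fixed cube of $\mathbb R^3$, with $O(1)$ of them in any tube of radius $1/W$. If $r>\max(\delta^{2-\eta}|\mathbb T|,1)$, the number of essentially distinct $\delta$-balls meeting at least $r$ tubes is $O(\delta^{-\eta}|\mathbb T|^{3/2}r^{-2})$.

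**Theorem 2.** (i) For every $d\ge2$, triplets are $\alpha_d$-equidistributed, where $\alpha_d=2-\frac2{d^2+1}$. (ii) For $d=2$, quadruplets are 2-equidistributed.

**Proof.** Plancherel's theorem, applied to the radial average of $g(y+\cdot)$, gives Liu's identity [14]. When $y$ and the support of $g$ lie in a fixed ball, it implies
$$\int|p_g(y,t)|^2dt\lesssim\int_0^\infty\Big|\int\hat g(\lambda\omega)e^{i\lambda y\cdot\omega}d\omega\Big|^2\lambda^{d-1}d\lambda.\tag{8}$$
Since $\hat\psi\ge1/2$ on the unit ball, a weight of total mass $|F|$ also satisfies
$$\int_{|\xi|\le\Lambda}|\hat F|^2\lesssim\|F_{1/\Lambda}\|_{L^2}^2\le|F|\sup F_{1/\Lambda}\lesssim|F|(1+\Lambda\varepsilon)^d.\tag{9}$$

For $\Lambda=1,2,4,\dots$, define $J(\Lambda)$ in the two cases as
$$\varepsilon^d\sum_y\int_{\Lambda/2}^\Lambda\Big|\int\hat F(\lambda\omega)e^{i\lambda y\cdot\omega}d\omega\Big|^2\lambda^{d-1}d\lambda,\qquad\int_{\Lambda/2}^\Lambda\Big|\int(\hat F\,\overline{\hat H})(\lambda\omega)\,d\omega\Big|^2\lambda\,d\lambda,$$
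with lower limit 0 when $\Lambda=1$. The quadruplet profile is $p_g(0,t)$ for $\hat g=\hat F\,\overline{\hat H}\,\hat\psi(\delta\,\cdot)^2$. In both cases, (8) therefore gives, for any fixed $k$,
$$\|D_\delta-D_\rho\|_{L^2}^2\lesssim\sum_\Lambda\min\{\rho\Lambda,(1+\delta\Lambda)^{-k}\}^2J(\Lambda).\tag{10}$$
It suffices to prove, for some $q\ge1$, that
$$J(\Lambda)\lesssim\Lambda^{\eta/2}\big(\Lambda^{-1}+(\Lambda\varepsilon^\alpha)^q\big)\qquad\text{for }\Lambda\le\varepsilon^{-2}.\tag{11}$$
Indeed, these frequencies then contribute $O(\rho^{1-\eta}+\delta^{-\eta/2}(\varepsilon^\alpha/\delta)^q)$ to (10), and the second term is at most $\delta_0/\delta$. For $\Lambda>\varepsilon^{-2}$, we have $J(\Lambda)\lesssim\Lambda^d$ and $\delta\Lambda\ge\Lambda^{\eta/2}$, so the remaining sum is $O(\varepsilon^2)$ for large $k$. The case $\Lambda=1$ of (11) is trivial.

*(i) Triplets.* Let $1\le\lambda\le\varepsilon^{-2}$. The Fourier transform of $Eh$ is supported in the closed unit ball, so
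$$\varepsilon^d\sum_y|Eh(\lambda y)|^2\lesssim\int|Eh|^2w,\qquad w(x)=\varepsilon^d\sum_y(1+|x-\lambda y|)^{-3d}.$$
The points $\lambda y$ are $\lambda\varepsilon$-separated, which gives $w\lesssim\lambda^{-d}(1+\lambda\varepsilon)^d$. Since $\lambda\varepsilon\le\lambda^{1/2}$, the average of $w$ over any cube of side $\lambda^{1/2}$ is $O(\lambda^{-d})$. With $R=4\lambda$, we thus have $\int_Tw\lesssim\lambda^{-d}\lambda^{(d+1)/2}$ for every tube $T$. The region $|x|>R$ contributes $O(\lambda^{-2d}\|h\|_{L^2}^2)$. Proposition 1 now gives
$$\varepsilon^d\sum_y|Eh(\lambda y)|^2\lesssim\lambda^{1-d+\eta/2}(1+\lambda\varepsilon)^{\frac{d(d-1)}{d+1}}\|h\|_{L^2}^2.\tag{12}$$
Taking $h(\omega)=\hat F(\lambda\omega)$ and using (9), we obtain
$$J(\Lambda)\lesssim\Lambda^{1-d+\eta/2}(1+\Lambda\varepsilon)^{2d^2/(d+1)}.$$
This implies (11) with $\alpha=\alpha_d$ and $q=(d^2+1)/(d+1)$.

*(ii) Quadruplets in the plane.* Write $\sigma_g(\lambda)=\int|\hat g(\lambda\omega)|^2d\omega$. We first bound Mattila's integral [15] at a critical scale, and then reduce all other scales to that one.

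Let $\nu$ give mass at most $W^{-2}$ to each point of a $1/W$-separated subset $Z$ of the unit square. We claim that
$$\int_0^\infty\sigma_\nu(\lambda)^2\,\hat\psi(\lambda/W^2)^2\,\lambda\,d\lambda\lesssim W^{\eta/2}.\tag{13}$$
Enlarge $Z$ to a maximal separated set, and let $O_\varphi$ be the rotation by $\varphi$. By Plancherel, the left side is a constant times the integral over $\varphi$ of the squared $L^2$ norm of $\nu*(-O_\varphi)_*\nu*\psi_{W^{-2}}$. It is therefore at most $C\iint r(\varphi,w)^2\,dw\,d\varphi$, where
$$r(\varphi,w)=\#\{(x,z)\in Z^2:|O_\varphi x+w-z|\le W^{-2}\}.$$
For $\varphi\in[\pi/2,3\pi/2]$, we use the Elekes–Sharir coordinates [16, 17], defined by $w=(I-O_\varphi)o$ and $\tau=\cot(\varphi/2)$. Their Jacobian is bounded above and below. A pair $(x,z)$ is counted only if $(o,\tau)$ is within $W^{-2}$ of the segment
$$\Big\{\Big(\frac{x+z}2+\frac\tau2O_{\pi/2}(z-x),\ \tau\Big):|\tau|\le1\Big\}.$$
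The midpoint and slope of this segment form an invertible linear function of $(x,z)$. The resulting tubes thus satisfy Proposition 2 with $\delta=W^{-2}$. For any $\eta'>0$ and $j\ge CW^{\eta'}$, the set $\{r\ge j\}$ then has volume $O(W^{\eta'}j^{-2})$. We also have $\iint r\lesssim1$ and $r\lesssim W^4$. Summing over dyadic $j$ gives $\iint r^2\lesssim W^{\eta'}\log(2W)$. The other angles are handled by replacing $x$ with $-x$. This proves (13).

Now let $g=F_{1/\Lambda}$ and $a_g(\lambda)=\lambda\sigma_g(\lambda)$. By Cauchy–Schwarz, (11) with $\alpha=2$ and $q=1$ follows if every weight $F$ satisfies
$$\Lambda^{-1}\|a_g\|_{L^2}^2\lesssim\Lambda^{-1}+\Lambda^{1+\eta/2}\varepsilon^2.\tag{14}$$
For $L\le1$, let $e^L(g)$ be the sequence of integrals of $|\hat g|^2$ over the annuli $j/L\le|\xi|<(j+1)/L$. Since $g$ has bounded support, $|\hat g|^2\lesssim|\hat g|^2*(1+|\cdot|)^{-10}$. Integrating over circles and using Young's inequality, we get
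$$\|a_g\|_{L^2}\lesssim\|e^1(g)\|_{\ell^2}\lesssim\|e^L(g)\|_{\ell^2}.\tag{15}$$
The second step holds because merging nonnegative terms increases their sum of squares. If $\Lambda\le1/\varepsilon$, then $\|e^1(g)\|_{\ell^2}\lesssim\|g\|_{L^2}^2\lesssim1$, and (14) follows.

Otherwise take $L=\Lambda\varepsilon^2$, so that $1/\Lambda\le L\le1$. Split $F$ among $O(L^{-2})$ squares of side $L$, and write $g=\sum_ig_i$ accordingly. The $L$-neighborhoods of the supports of the $g_i$ have bounded overlap. By Plancherel, for every $\xi_0$,
$$\int|\hat g(\xi)|^2\hat\psi(L(\xi-\xi_0))^2d\xi\lesssim\sum_i\int|\hat g_i(\xi)|^2\hat\psi(L(\xi-\xi_0))^2d\xi.$$
Integrating $\xi_0$ over the $j$-th annulus gives $e^L_j(g)\lesssim\sum_{i,j'}(1+|j-j'|)^{-2}e^L_{j'}(g_i)$. With (15) and Cauchy–Schwarz on each annulus, this yields
$$\|a_g\|_{L^2}\lesssim\sum_i\|e^L(g_i)\|_{\ell^2}\le L^{-1/2}\sum_i\|a_{g_i}\|_{L^2}.$$
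After dilation by $1/L$, each piece of $F$ becomes $L^2\nu$, with $\nu$ as in (13) for $W=L/\varepsilon$. The frequency $\Lambda$ becomes $\Lambda L=W^2$. Since $\lambda\hat\psi(\lambda/\Lambda)^2\lesssim\Lambda$, (13) gives $\|a_{g_i}\|_{L^2}^2\lesssim\Lambda L^6W^{\eta/2}$. Hence
$$\Lambda^{-1}\|a_g\|_{L^2}^2\lesssim L^{-1}L^{-4}L^6W^{\eta/2}\le\Lambda^{1+\eta/2}\varepsilon^2,$$
which proves (14). $\square$

Theorems 1 and 2 give our main rates.

**Corollary 1.** Let $\eta>0$. Every quadruplet embedding in the plane has $\operatorname{err}_1(f)\lesssim\varepsilon^{2-\eta}$. Every triplet embedding in dimension $d\ge2$ has $\operatorname{err}_1(f)\lesssim\varepsilon^{2-2/(d^2+1)-\eta}$.

### 3.3 Maximum error

Corollary 1 allows a few points to be misplaced. The next result covers every point, including those at the boundary.

**Theorem 3.** Every triplet embedding in dimension $d\ge2$ has $\operatorname{err}_\infty(f)\lesssim\varepsilon^{2-1/d}$.

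The proof is given in Appendix C. It shows that a misplaced point forces a nearby cluster of radius about $\varepsilon^{1-1/d}$ to move with it. Such a cluster has enough points to produce a near tie with a correctly placed point.

## 4 Necessity of a Quadratic Error

We now show that the exponent cannot exceed 2, whichever type of comparison is used.

**Theorem 4.** For every small $\varepsilon$, there are an $\varepsilon$-dense, $c\varepsilon$-separated set $P\subset U$ and a quadruplet embedding $f$ of $P$ with $\operatorname{err}_\infty(f)\gtrsim\operatorname{err}_1(f)\gtrsim\varepsilon^2$.

**Proof.** Let $h=c\varepsilon$, and let $Z$ be the set of points of $h\mathbb Z^d$ at distance at least $h$ from the complement of $U$. Put $v(z)=(-1)^{z_1/h}e_1$ and $P_\tau=\{z+\tau v(z):z\in Z\}$. The squared distances in $P_\tau$ are
$$|z-z'|^2+2\tau(z-z')\cdot(v(z)-v(z'))+\tau^2|v(z)-v(z')|^2.$$
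As a polynomial in $\tau$, this has bounded coefficients, which lie in $h^2\mathbb Z$, $4h\mathbb Z$ and $\{0,4\}$. Let $\tau_0=c'h^2$ with $c'$ small. For all $0<\tau\le2\tau_0$, the distances are ordered lexicographically by these coefficients, and $P_\tau$ is $\varepsilon$-dense. The natural map $f:P_{\tau_0}\to P_{2\tau_0}$ therefore preserves all comparisons, including ties.

Let $S$ be a similarity of ratio $s$. If $s<3/4$, then $Sf$ shortens all long pairs by a constant amount, so $\|Sf-\mathrm{id}\|_1\gtrsim1$. If $s\ge3/4$, consider three consecutive grid points in direction $e_1$. The second difference of $Sf-\mathrm{id}$ along them has norm at least $8s\tau_0-4\tau_0\ge2\tau_0$. There are $\gtrsim\varepsilon^{-d}$ disjoint such triples, and $P_{\tau_0}$ is a union of $O(1)$ $\varepsilon$-separated sets. Hence $\|Sf-\mathrm{id}\|_1\gtrsim\tau_0$. $\square$

Both configurations are $\varepsilon$-dense and produce the same data, so the obstruction applies to any reconstruction method. Combining it with Corollary 1 settles the planar case.

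**Corollary 2.** For $d=2$, the supremum of $\operatorname{err}_1(f)$ over all $\varepsilon$-dense sets and their quadruplet embeddings is $\varepsilon^{2+o(1)}$.

## 5 Examples of Recovery Guarantees

In this section, $\alpha=2$ for quadruplets in the plane, and $\alpha=\alpha_d$ otherwise. We first consider metric learning, where the points are known and the metric is not.

**Example 1 (Mahalanobis metrics).** Fix a positive definite matrix $\mathbf M$. Suppose that the distance defined by a positive definite $\mathbf M'$ respects all strict comparisons that $\mathbf M$ induces on $P$. Then
$$\inf_{s>0}\|s\mathbf M'-\mathbf M\|\le C_{\mathbf M}\,\varepsilon^{\alpha-\eta}.$$

**Proof.** The map $f=\mathbf M'^{1/2}\mathbf M^{-1/2}$ is an embedding of $\mathbf M^{1/2}P$. Restrict it to a fixed ball inside $\mathbf M^{1/2}U$ and apply Corollary 1. Since $Sf$ is affine, its linear part is $I+O(\varepsilon^{\alpha-\eta})$. Multiplying this matrix on the left by its transpose gives the claim. $\square$

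We next suppose that only nearby objects can be compared. Call an injective map *$r$-local* if it satisfies the implication of Definition 1 whenever the points involved lie in a common ball of radius $r$. For quadruplets, [6, Theorem 4] gives error $O(\varepsilon/r^2)$ under an additional condition comparing short pairs with long ones. That bound tends to zero when $r\gg\varepsilon^{1/2}$.

**Example 2 (Local comparisons).** For $C\varepsilon\le r\le c$, every $r$-local embedding satisfies
$$\operatorname{err}_\infty(f)\lesssim\varepsilon+r^{-1}(\varepsilon/r)^{\alpha-\eta}.$$
For quadruplets in the plane, the error thus tends to zero if $r\ge\varepsilon^{2/3-\eta}$. If instead $r\le c\varepsilon^{2/3}$, it can stay bounded away from zero.

**Proof.** Put $\gamma=(\varepsilon/r)^{\alpha-\eta}$. We may assume $\gamma\le r$. After rescaling, Corollary 1 and Lemma 2 apply in each ball of radius $r$ inside $U$. They give a similarity whose error on that ball is $O(r\gamma)$ on average and $O(\varepsilon)$ at every point. By (1), the similarities of two balls with centers within $r/2$ differ by a map $\mathrm{id}+O(\gamma)$ on bounded sets. Any two of the balls are joined by a chain of $O(1/r)$ such steps, which proves the upper bound.

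For the lower bound, identify $\mathbb R^2$ with $\mathbb C$ and let $T_\tau(z)=(e^{\tau z}-1)/\tau$. For $w=x-y$,
$$|T_\tau x-T_\tau y|^2=e^{\tau(x_1+y_1)}\cdot\frac{2(\cosh\tau w_1-\cos\tau w_2)}{\tau^2}.$$
The last factor is $|w|^2(1+O(\tau^2|w|^2))$, and it increases strictly with $w_1^2$ when $|w|$ is fixed.

Consider pairs of points of $h\mathbb Z^2$, with $h=c\varepsilon$, inside a set of diameter $O(r)$, where $r^3\le c'h^2$. Distinct nonzero values of $|w|^2$ have ratio at least $1+ch^2/r^2$, which outweighs the variation $1+O(r)$ of the other factors. Distinct values of $x_1+y_1$ differ by at least $h\gg r^2$. For every $\tau\in(0,1]$, the image lengths are therefore ordered lexicographically by $(|w|^2,\,x_1+y_1,\,w_1^2)$.

Fix a large disc and a small constant $\tau$, so that $T_\tau$ and $T_{2\tau}$ are bi-Lipschitz on the disc and the first image covers $U$. Let $P$ consist of the images under $T_\tau$ of the grid points of the disc that land in $U$. Then $P$ is $\varepsilon$-dense, and $f=T_{2\tau}T_\tau^{-1}$ is $r$-local. But $f(z)=z+\tau z^2/2$ is a fixed map that is not a similarity. $\square$

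## 6 Discussion

For $d\ge2$, Theorem 3 improves both rates of [6]: triplets alone give a smaller maximum error than was known from all quadruplets. The $O(\varepsilon)$ bound of [6] does hold on more general domains, since it needs no interior ball condition. On the line, the exponent 1 of [7] is optimal. A grid illustrates the difference. Its distinct distances are about $\varepsilon$ apart on the line, while in higher dimension the guaranteed gap is only of order $\varepsilon^2$.

Our exponents have counterparts in the study of distance sets. The value $\alpha_2=8/5$ corresponds to the threshold $5/4$ of Guth, Iosevich, Ou and Wang [18] for Falconer's problem, and Theorem 2(i) follows their combination of Liu's identity with a weighted extension estimate. The exponent $2-1/d$ also appears in the distinct distances bound of Solymosi and Vu [19] for homogeneous sets.

In the plane, [13] already uses the Elekes–Sharir coordinates to show that a well-spaced set has many distances, and (13) is a form of that argument. A large distance set is not enough for us, because the distances of two different pairs of cells must interleave. The decomposition into small squares turns (13) into the power saving that this requires.

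The analysis has three limitations. The exponent is exact only for the mean error from quadruplets in the plane. The comparisons must be noiseless. Finally, the constants are not explicit, because Theorem 1 uses compactness.

## 7 Conclusion

We reduced worst-case recovery in ordinal embedding to an equidistribution property of distances. This gives the optimal exponent for the mean error from planar quadruplets, the critical exponent for their local version, and superlinear rates from triplets in every dimension above one.

It remains open whether the exponent is 2 in all cases. For the mean error, our proof would give this if the power $d(d-1)/(d+1)$ in (12) could be lowered to $d-2$. It would also be useful to know whether the same rates survive when a small fraction of the comparisons are wrong.

## Appendix

### A Proof of Lemma 1

We use two results of [6]. Its Lemma 4 states that a triplet embedding whose image has diameter 1 satisfies
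$$|f(x)-f(x')|\lesssim(|x-x'|+\sqrt\varepsilon)^{1/d}.$$
Its Theorem 1 states that a map on a bounded connected open set that satisfies the triplet implication is a similarity or a constant.

Take any sequence of embeddings with $\varepsilon\to0$, normalized so that the images contain 0 and have diameter 1. By the first result and the Arzelà–Ascoli argument, a subsequence converges uniformly to a continuous map on $\overline U$ whose image has diameter 1. The triplet implication passes to the limit, since its hypothesis is strict and its conclusion is not. The limit is thus a similarity, and composing with its inverse makes the maximum error tend to zero. $\square$

### B Proof of Lemma 3

Choose $d+1$ points $(y_i,b_i)$ satisfying the hypothesis, with the $y_i$ affinely independent. The vectors $x-y_i$ span $\mathbb R^d$, so $a=v(x)$ almost everywhere for a bounded measurable $v$.

For almost every $y$, the function $(x-y)\cdot(v(x)-v(y))$ is radial about $y$. Hence, for every antisymmetric $\Omega$ and every $\phi\in C_c^\infty(B)$ with $\int\phi=1$,
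$$\int\big[(x-y)\cdot(v(x)-v(y))\big]\,\big[\Omega(x-y)\cdot\nabla\phi(x)\big]\,dx=0.\tag{16}$$
After integration by parts, the term containing $v(y)$ equals $v(y)\cdot\Omega(\bar x-y)$, where $\bar x=\int x\phi$. The other term is a polynomial of degree at most 2 in $y$. Subtracting the identities for two test functions shows that $v(y)\cdot\Omega(\bar x-\bar x')$ is such a polynomial. The vectors $\Omega(\bar x-\bar x')$ span $\mathbb R^d$, so $v$ is itself a polynomial of degree at most 2.

Write $v(y+w)-v(y)=Dv(y)w+q(w)$, with $q$ homogeneous of degree 2. Now (16) is a polynomial identity, which says that $w\cdot Dv(y)w+w\cdot q(w)$ is radial in $w$ for every $y\in\mathbb R^d$. Thus $w\cdot q(w)=0$ and $w\cdot Dv(y)w=\gamma(y)|w|^2$ for some function $\gamma$. Taking $y=w$ and using $Dv(w)w=Dv(0)w+2q(w)$ shows that $\gamma$ is constant. Finally, $\partial_i\partial_jv_k$ is symmetric in $(i,j)$ and antisymmetric in $(j,k)$, so it vanishes. $\square$

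### C Proof of Theorem 3 (maximum error)

Let $K$ and $K_1$ be large constants, chosen in this order, and put
$$s=K_1\varepsilon^{1-1/d},\qquad\delta=\varepsilon s.$$
Implicit constants do not depend on $K_1$. From Step 2 on, they may depend on $K$.

Since $\alpha_d>2-1/d$, Corollary 1 lets us write $f=\mathrm{id}+u$ with $\int|u|\,d\mu=o(\delta)$. Call $z\in N$ *good* if $|u(z)|\le\delta$. The other points have $\mu$-mass $o(1)$. Let $M$ be the maximum of $|u|$ on $P\cap B$, attained at $x_0$. Lemma 2 gives $M\lesssim\varepsilon$, and we must show that $M\lesssim\delta$.

*Step 1: a cluster moves with $x_0$.* Let $n=x_0/|x_0|$, or any unit vector if $x_0=0$. Choose a unit vector $\theta$ at an angle between $\pi/6$ and $\pi/4$ from $n$, with $|\theta\cdot u(x_0)|\ge cM$. Choose a unit vector $w\perp\theta$ with $w\cdot n\le-1/2$. Put
$$y_0=x_0-\theta/2,\qquad x_1=x_0+Ksw,\qquad A=N\cap B(x_1,s).$$
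Then $B(y_0,1/4)$ and $B(x_1,2s)$ lie in $B$.

Fix $x\in A$. The perpendicular bisector of $x_0$ and $x$ passes within $O(1/K)$ of $y_0$. Let $y_*$ be its point nearest to $y_0$, and let $e$ be any unit vector orthogonal to $x-x_0$. There is $y_1\in N$ within $O(\varepsilon)$ of $y_*+e/8$, strictly on the side of $x_0$. There is also $y_2\in N$ within $O(\varepsilon)$ of $y_*$, strictly on the side of $x$. The comparisons anchored at these two points imply
$$(f(x)-f(x_0))\cdot(f(y_1)-f(y_2))\le0.$$
Here $f(y_1)-f(y_2)=e/8+O(\varepsilon)$ and $|f(x)-f(x_0)|\lesssim Ks$. So the component of $u(x)-u(x_0)$ orthogonal to $x-x_0$ is $O(K\delta)$. Its parallel component has length at most $2M$ and direction $\pm w+O(1/K)$. Since $w\perp\theta$, every $x\in A$ and every good $y\in Y:=B(y_0,1/K)$ satisfy
$$|f(x)-f(y)|-|x-y|=\theta\cdot u(x_0)+O(M/K+K\delta).\tag{17}$$
Fix $K$ so that the term $O(M/K)$ is at most half of $|\theta\cdot u(x_0)|$.

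*Step 2: distances to the cluster leave few gaps.* Write $\Delta_y(z)=|y-z|-|y-x_1|$, and let $\rho=10\varepsilon$ and $g=A_\delta-A_\rho$. The classical trace estimate [20] states that
$$\int_B|Eh(\lambda y)|^2dy\lesssim(1+\lambda)^{1-d}\|h\|_{L^2}^2.$$
Combining it with (8), (9) and $|\hat A|\lesssim s^d$, we get
$$\int_B\int|p_g|^2\,dt\,dy\lesssim\sum_\Lambda\min\{\rho\Lambda,(1+\delta\Lambda)^{-k}\}^2\,\Lambda^{1-d}\min\{s^{2d}\Lambda^d,\ s^d(1+\Lambda\varepsilon)^d\}.$$
The ranges $\Lambda\le1/s$, $1/s<\Lambda\le1/\varepsilon$ and $\Lambda>1/\varepsilon$ contribute at most $Cs^{2d-1}$ times
$$(\varepsilon/s)^2,\qquad\varepsilon/s,\qquad\varepsilon^d/(\delta s^{d-1})=K_1^{-d},$$
respectively. For $y\in B(y_0,2/K)$ and $|t|\le s/2$, we have $p_{A_\rho}(y,|y-x_1|+t)\gtrsim s^{d-1}$. By Chebyshev's inequality, the set of such $(y,t)$ with $\operatorname{dist}(t,\Delta_y(A))>\delta$ has Lebesgue measure $O((K_1^{-d}+\varepsilon/s)s)$.

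Moving $y$ by at most $\varepsilon/2$ changes $\Delta_y(x)$ by $O(\varepsilon s)=O(\delta)$ for $x\in A$. The balls of radius $\varepsilon/2$ about the points of $N$ are disjoint. Therefore, for a constant $C_1$, the set
$$\Gamma=\{(y,t)\in(N\cap Y)\times[-s/2,s/2]:\operatorname{dist}(t,\Delta_y(A))>C_1\delta\}$$
satisfies
$$(\mu\otimes dt)(\Gamma)\lesssim(K_1^{-d}+o(1))\,s.\tag{18}$$

*Step 3: distances to good points cover a fixed fraction.* Let $I$ be the set of pairs $(y,z)$ of good points with
$$y\in Y,\qquad|z-x_1|\ge1/4,\qquad|\Delta_y(z)|\le s/8.$$
Without the requirement of goodness, these pairs have $\mu\otimes\mu$-mass $\gtrsim s$, and each section in either variable has mass $O(s)$. Hence $(\mu\otimes\mu)(I)\gtrsim s$. Partition space into cubes $q$ of side $s$, and define
$$n_q(y,t)=\varepsilon^d\,\#\{z\in q:(y,z)\in I,\ |\Delta_y(z)-t|\le\delta\}.$$
Integrating against $\mu\otimes dt$ gives $\sum_q\int n_q\gtrsim s\delta$.

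Suppose that distinct $z,z'\in q$ are both counted at $(y,t)$. Then $y$ lies in a slab of width $O(s)$ normal to $z-x_1$, and in a slab of width $O(\delta/|z-z'|)$ normal to $z-z'$. These slabs are transversal, because
$$(z-x_1)\cdot(z-y)=\tfrac12|z-x_1|^2+O(s)\ge c,\qquad\frac{z-z'}{|z-z'|}\cdot(z-y)=O(s).$$
Both width bounds are $\gtrsim\varepsilon$, so the intersection has $\mu$-mass $O(s\delta/|z-z'|)$. Adding the terms with $z=z'$, we find
$$\sum_q\int n_q^2\lesssim\delta s\varepsilon^d+\delta^2s^d\lesssim\delta^2s^d.$$
By Cauchy–Schwarz, the measures of the supports of the $n_q$ sum to $\gtrsim s^{2-d}$. For each $y$, only $O(s^{1-d})$ cubes contribute. The union $\Sigma$ of these supports thus has measure $\gtrsim s$, and it lies in $\{|t|\le s/4\}$.

*Step 4: a near tie.* By (18), for large $K_1$ there is $(y,t)\in\Sigma$ such that neither of the points $(y,t\pm(C_1+2)\delta)$ belongs to $\Gamma$. We obtain good points $y,z$ and points $x_-,x_+\in A$ with
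$$|y-x_-|<|y-z|<|y-x_+|,$$
where both gaps are $O(\delta)$. The map $f$ respects both comparisons and changes $|y-z|$ by at most $2\delta$. Applying (17) to $x_-$ if $\theta\cdot u(x_0)>0$, and to $x_+$ otherwise, gives $M\lesssim\delta$. The reduction of Section 2.2 completes the proof. $\square$
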